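\documentclass[letterpaper,10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf Persistent Mean Tracking Before Identification:\\
The Minimax Error Exponent in Open Client--Server Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a server must observe an open network of $N$ agents before it can track the mean of a hidden persistent subset. In each round, a persistent agent is active with probability at least $p$ and a transient agent with probability at most $q=p-\Delta$, where $p$ and $q$ are known. The probabilities may otherwise vary arbitrarily across agents and rounds, but they do not react to past activity. Identifying the persistent set takes order $\Delta^{-2}\log N$ rounds. We determine the exponent of the minimax tracking error before that time. Suppose that values are bounded, a constant fraction of the agents is persistent, and $\theta=(p+q)/2$ stays away from $0$ and $1$. As $\Delta\to0$ and $N\to\infty$ with $T=o(\Delta^{-2}\log N)$, the error after $T$ rounds vanishes if and only if
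\[
\Lambda=\frac{T\Delta}{2\sqrt{\theta(1-\theta)T/\log N}+\pi^{-1}\log(1/\Delta)}
\]
diverges, and it then equals $e^{-(1+o(1))\Lambda}$. A weighted average with signed weights, obtained from a linear program, attains this exponent. In a sufficiently large network, the waiting time for accuracy $\epsilon\to0$ is asymptotic to $\log(1/\epsilon)\log(1/\Delta)/(\pi\Delta)$. This is almost the square root of the time needed to classify a single agent, and the factor $\log(1/\Delta)$ is the price of time variation. If participation may react to past activity, the gain disappears and a single window vote is optimal up to constants.
\end{abstract}

\section{Introduction}

A server that aggregates reports from an open population often cares about only part of it. Dutta, Rajab, Vasconcelos and Anubi \cite{source} formulated this problem for client--server networks. Among the agents $\mathcal N=\{1,\dots,N\}$, an unknown subset $\mathcal X$ is \emph{persistent} and participates more often than the remaining \emph{transient} agents. At time $t$ the server sees the active set $\mathcal A_t$ and the values $x_i(t)$ of its members. The quantities of interest are the persistent mean and the active persistent mean,
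\begin{equation}\label{eq:targets}
x^\star(t):=\frac1{|\mathcal X|}\sum_{i\in\mathcal X}x_i(t),\qquad
x_a^\star(t):=\frac1{|\mathcal X\cap\mathcal A_t|}\sum_{i\in\mathcal X\cap\mathcal A_t}x_i(t).
\end{equation}
The method of \cite{source} recovers $\mathcal X$ by voting over windows and averages over the recovered set. If the participation probabilities of the two classes are constant and separated by $\Delta$, its tracking guarantee starts after order $\Delta^{-2}\log N$ rounds. No method recovers $\mathcal X$ faster. The server's goal, however, is a single number, and that number may be available much earlier than the set.

The difficulty is openness. Work on open multi-agent systems treats arrivals and departures as part of normal operation \cite{hendrickx,franceschelli,galland}, and work on federated learning treats participation probabilities that are unknown or nonstationary \cite{wangji,xiang}. These works aggregate over the whole population or its current members. Here the class that defines the target is hidden, and an agent that comes and goes has no single participation probability to estimate.

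When each agent does have a single probability, the activity counts form a binomial mixture, and much is known. The mixing law can be learned at a finer resolution than any individual probability \cite{tian,vinayak}. The fraction of units above a threshold is studied in \cite{leevaliant,brennan}. The closest result is that of Lin, He, Liang and Chen \cite{lin}. Under a margin condition, they show that $N$ units with $T$ identically distributed trials each resolve a threshold to order $(T\min\{\log N,T\})^{-1/2}$, with unspecified constants. Their method, which goes back to \cite{lepski,cailow}, approximates a step function by a polynomial in the unit's probability. If the probability changes from round to round, the expectation of a statistic is instead a function of $T$ variables, and it must be controlled on two $T$-dimensional boxes. This is the analogue of Massart noise \cite{massart} for activity data. It raises the question of this paper: in a network with arbitrary arrivals, departures and fluctuations, how early can the persistent mean be tracked?

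We answer it with a formula. Let $\theta$ be the midpoint of the gap and $v=\theta(1-\theta)$. Assume bounded values, a constant fraction of persistent agents, and $\theta$ bounded away from $0$ and $1$. For small $\Delta$, large $N$, and $T$ small compared with $\Delta^{-2}\log N$, the minimax error after $T$ rounds lies between constant multiples of $e^{-(1\pm\eta)\Lambda}$, for any fixed $\eta>0$, where
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{T\Delta}{2Y_*},\qquad
Y_*:=\sqrt{\frac{vT}{\log N}}+\frac1{2\pi}\log\frac1\Delta .
\end{equation}
The expected counts of the two classes differ by at least $T\Delta$, and $Y_*$ is the resolution at which the server sees expected counts. Its first term comes from the finite population. Its second term comes from time variation, survives as $N\to\infty$, and does not depend on $\theta$. The two terms add.

The paper makes three contributions. First, we give an estimator that attains the exponent \eqref{eq:Lambda} without classifying any agent (Theorem~\ref{thm:upper}). It also tracks the full persistent mean $x^\star(t)$, up to a term proportional to the drift (Corollary~\ref{cor:full}). Second, we prove that no estimator has a better exponent (Theorem~\ref{thm:lower}), which gives the waiting time with its leading constant (Corollary~\ref{cor:time}). Third, we show that voting is optimal up to constants once participation may react to history (Theorem~\ref{thm:reactive}). We know of no earlier minimax result for this problem with time-varying probabilities.

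Several tools are borrowed. The duality between bias--variance programs and pairs of priors, and its evaluation by complex analysis, are developed in \cite{pw}. The scale $e^{-A}$ for approximating a step with gap $2A$ at unit bandwidth appears in \cite{ey}. We also use the classical spectral-gap argument \cite{akhiezer} and Hermite's formula for rational interpolation \cite{walsh}. The new step is to show that time-varying schedules confine a generating polynomial along two parallel lines. The constant $1/(2\pi)$ in \eqref{eq:Lambda} comes from the decay of harmonic measure in the strip between them.

\section{Problem Formulation and Tracking Algorithm}

\paragraph*{Activity model}
The rounds are $t=0,\dots,T$, with $T\ge1$. Agent $i$ is active in round $t$ if $s_i(t)=1$, and $\chi_i:=\mathbf 1\{i\in\mathcal X\}$. Fix $\kappa\in(0,1/2)$ and numbers $\kappa\le q<p\le1-\kappa$.

\begin{assumption}[Open participation]\label{ass}
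We have $|\mathcal X|\ge\kappa N$. The variables $s_i(t)$ are independent Bernoulli variables whose parameters satisfy, for every $t$,
\begin{equation}\label{eq:classes}
p_i(t)\ge p\quad(i\in\mathcal X),\qquad p_i(t)\le q\quad(i\notin\mathcal X).
\end{equation}
The parameters $p_i(t)$ and the values $x_i(t)\in[-1,1]$ are deterministic and otherwise arbitrary.
\end{assumption}

A transient agent is absent whenever $p_i(t)=0$, so it may arrive, leave and return at any time. The model of \cite{source} has $p_i(t)$ constant in $t$. The server knows $N,p,q$ and observes $s_i(t)$ and $s_i(t)x_i(t)$. Averages over empty sets are zero. We write
\[
\Delta:=p-q,\quad d:=\Delta/2,\quad \theta:=(p+q)/2,\quad v:=\theta(1-\theta),\quad
\ell:=\log(1/\Delta),\quad Y_0:=\sqrt{vT/\log N}.
\]

\paragraph*{Signed weights}
Let $K_i:=\sum_{t<T}s_i(t)$. A \emph{schedule} is a vector of $T$ probabilities. It is persistent if it lies in $[p,1]^T$ and transient if it lies in $[0,q]^T$. For $0\le j\le T$, let $P_j$ be the law of the count when $j$ entries of the schedule equal $1$ and the others equal $p$. Let $Q_j$ be its law when $j$ entries equal $0$ and the others equal $q$. The server chooses $f:\{0,\dots,T\}\to\mathbb R$ by solving the linear program
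\begin{equation}\label{eq:LP}
\beta_T:=\min_f\Big\{\max_j\max\big(|P_jf-1|,\,|Q_jf|\big)+N^{-1/2}\|f\|_\infty\Big\},
\end{equation}
where $Pf$ denotes the expectation of $f$ under $P$. The weights $f(k)$ may be negative or exceed one.

\begin{algorithm}[h]
\caption{Signed-Weight Persistent Estimator}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $N,p,q$ and the window length $T$. Solve \eqref{eq:LP} once to obtain $f$.
\For{$t=T,T+1,\dots$}
\State For each $i\in\mathcal A_t$, let $K_i$ be its activity count over rounds $t-T,\dots,t-1$.
\State Compute $\sum_{i\in\mathcal A_t}f(K_i)x_i(t)\big/\sum_{i\in\mathcal A_t}f(K_i)$, or $0$ if the denominator is not positive.
\State Output the projection $\hat x_t$ of this number onto $[-1,1]$.
\EndFor
\end{algorithmic}
\end{algorithm}

The model is invariant under time shifts, so it suffices to analyze $t=T$.

\paragraph*{Problem statement}
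We seek the minimax error
\[
\cR(T):=\inf_{\hat x}\ \sup\ \E\,|\hat x-x_a^\star(T)| .
\]
The infimum is over all estimators that use rounds $0,\dots,T$, and the supremum is over all networks satisfying Assumption~\ref{ass}. The function $\cR$ is nonincreasing, since early rounds can be ignored. The regime before identification is
\begin{equation}\label{eq:regime}
\max\{\Delta,\ 1/N,\ T\Delta^2/\log N\}\le c_0 .
\end{equation}
Constants $c,C>0$ depend only on $\kappa$ and on a slack parameter $\eta$, and may change from line to line. The constant $c_0$ is chosen last. In the proofs, $o(1)$ denotes a quantity that tends to zero uniformly as $c_0\to0$. From $\Lambda\le T\Delta/(2Y_0)$ and $T\Delta^2=2\Lambda\Delta Y_*$, condition \eqref{eq:regime} gives
\begin{equation}\label{eq:small}
\Lambda=o(\log N),\qquad T\Delta^2=o(\Lambda),\qquad 1/Y_*=o(1).
\end{equation}

\section{Tracking Before Identification}

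We first reduce the tracking error to the value of \eqref{eq:LP}. We then bound that value through its dual.

\subsection{From Weights to Tracking Error}

\begin{lemma}[Weighted averages]\label{lem:risk}
Let a set $\mathcal B\supseteq\mathcal A_T$ and numbers $y_i\in[-1,1]$ be jointly independent of the counts $K_i$. Let $\hat y$ be the output of lines 4--5 of Algorithm~\ref{alg} applied to $(y_i)_{i\in\mathcal B}$, and let $\bar y$ be the average of $y_i$ over $\mathcal B\cap\mathcal X$. Then $\E|\hat y-\bar y|\le C(\beta_T+1/N)$.
\end{lemma}

\begin{proof}
The expectation $\E f(K_i)$ is affine in each entry of the schedule. Its extreme values on $[p,1]^T$ and $[0,q]^T$ are therefore attained at vertices, where the count has law $P_j$ or $Q_j$. Hence the first term of \eqref{eq:LP} bounds $|\E f(K_i)-\chi_i|$. Put
\[
e_0:=\sum_{i\in\mathcal B}(f(K_i)-\chi_i),\qquad e_1:=\sum_{i\in\mathcal B}(f(K_i)-\chi_i)y_i,\qquad n_{\mathcal B}:=|\mathcal B\cap\mathcal X|.
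\]
Given $\mathcal B$ and $(y_i)$, each of $e_0,e_1$ has standard deviation at most $\sqrt N\|f\|_\infty$. So each has expected absolute value at most $N\beta_T$. If $n_{\mathcal B}\ge1$, then
\begin{equation}\label{eq:ratio}
|\hat y-\bar y|\le4(|e_0|+|e_1|)/n_{\mathcal B}.
\end{equation}
Indeed, when $|e_0|\le n_{\mathcal B}/2$, the error before projection is $(e_1-\bar ye_0)/(n_{\mathcal B}+e_0)$. Otherwise the right side of \eqref{eq:ratio} exceeds $2$. Finally, Chebyshev's inequality gives $\Pr(n_{\mathcal B}<\kappa^2N/2)\le C/N$.
\end{proof}

\subsection{The Value of the Linear Program}

To a vector $\sigma=(\sigma_0,\dots,\sigma_T)$ we attach the \emph{generating polynomial}
\[
\sum_{k=0}^T\sigma_k(w-1)^kw^{T-k}.
\]
This is a linear bijection onto the polynomials of degree at most $T$, and the coefficient of $w^T$ is $\sum_k\sigma_k$. The law of the count under a schedule $(p_t)$ corresponds to $\E\prod_t(w-s_t)=\prod_t(w-p_t)$. Thus $\sum_ja_jP_j$ and $\sum_jb_jQ_j$ correspond to
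\begin{equation}\label{eq:FPFN}
F_{\rm P}(w)=\sum_{j=0}^Ta_j(w-1)^j(w-p)^{T-j},\qquad
F_{\rm N}(w)=\sum_{j=0}^Tb_jw^j(w-q)^{T-j}.
\end{equation}
Throughout, $\zeta:=w-\theta$. For $Y>0$ we use the principal square root
\begin{equation}\label{eq:psi}
\psi(\zeta):=\sqrt{\zeta^{-2}+Y^{-2}}.
\end{equation}
It is even and analytic off the segment $[-iY,iY]$, has positive real part there, and equals $1/Y$ at infinity.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\kappa$ and $\eta\in(0,1)$ there are $c_0,C>0$ such that, under Assumption~\ref{ass} and \eqref{eq:regime}, Algorithm~\ref{alg} satisfies
\[
\E|\hat x_T-x_a^\star(T)|\le Ce^{-(1-\eta)\Lambda}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:risk} and \eqref{eq:small}, it suffices to prove the same bound for $\beta_T$.

\emph{Step 1: Duality.}
Put $\delta:=\sum_ja_jP_j-\sum_jb_jQ_j$. The first term of \eqref{eq:LP} is the maximum of $\sum_ja_j-\langle\delta,f\rangle$ over $\|a\|_1+\|b\|_1\le1$. Linear programming duality gives
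\[
\beta_T=\max\Big\{\sum_ja_j:\ \|a\|_1+\|b\|_1\le1,\ \|\delta\|_1\le N^{-1/2}\Big\}.
\]
Fix a feasible pair $(a,b)$. Define $\Phi_{\rm P}:=\zeta^{-T}F_{\rm P}$, $\Phi_{\rm N}:=\zeta^{-T}F_{\rm N}$, and
\[
D_+:=\zeta^{-T}\sum_{k\ge T\theta}\delta_k(w-1)^kw^{T-k},\qquad
D_-:=\zeta^{-T}\sum_{k<T\theta}\delta_k(w-1)^kw^{T-k}.
\]
Then $\Phi:=\Phi_{\rm P}-D_+=\Phi_{\rm N}+D_-$ is analytic on the sphere except at $w=\theta$, and $\sum_ja_j\le|\Phi(\infty)|+N^{-1/2}$.

\emph{Step 2: Bounds on two lines.}
On the line $\re w=(1+p)/2$ we have $|w-1|=|w-p|$. On the line $\re w=q/2$ we have $|w|=|w-q|$. On both lines $|\zeta|\ge\kappa/2$. Hence $|\Phi_{\rm P}|\le|1-d/\zeta|^T$ on the first line and $|\Phi_{\rm N}|\le|1+d/\zeta|^T$ on the second. In each case the bound is at most
\begin{equation}\label{eq:lines}
\min\big\{1,\ \exp\big(-Td\,|\re(1/\zeta)|+CT\Delta^2\big)\big\}.
\end{equation}
If $\re w\ge1/2$ and $k\ge T\theta$, then $|w-1|\le|w|$, and the weighted arithmetic--geometric mean inequality gives
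\[
|w-1|^k|w|^{T-k}\le\big(\theta|w-1|^2+(1-\theta)|w|^2\big)^{T/2}=(|\zeta|^2+v)^{T/2}.
\]
The same holds if $\re w\le1/2$ and $k<T\theta$. Set $Y_1:=1+(1+\eta)Y_0$. It follows that
\begin{equation}\label{eq:D}
|D_\pm|\le N^{-1/2}e^{Tv/(2|\zeta|^2)}\le N^{-\eta/4}
\qquad\text{if }\pm(\re w-\tfrac12)\ge0\text{ and }|\zeta|\ge Y_1 .
\end{equation}

\emph{Step 3: Decay along the strip.}
Consider the half-strip between the two lines with $\im w\ge Y_1$. Its width is $h=(1+\Delta)/2$, and $\Phi$ is bounded and analytic in it. By \eqref{eq:lines} and \eqref{eq:D}, $|\Phi|\le2$ on its vertical sides. On its base, $|w-z|^2\le Y_1^2+1$ for all $z\in[0,1]$, so $|\Phi|\le2e^{T/(2Y_1^2)}$. At height $y$ above the base, the harmonic measure of the base is at most $(4/\pi)e^{-\pi y/h}$. Put
\[
Y_2:=\frac{(1+\eta)\ell}{2\pi},\qquad Y:=Y_1+Y_2,\qquad A:=\frac{Td}{Y}.
\]
For small $\Delta$ we have $e^{-\pi Y_2/h}\le\Delta^{1+\eta/2}$. The two-constants theorem and conjugation symmetry give, for $w$ between the lines with $|\im w|\ge Y$,
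\begin{equation}\label{eq:top}
\log|\Phi(w)|\le\log2+TY_1^{-2}\Delta^{1+\eta/2}\le\log2+2A(1+Y_2)\Delta^{\eta/2}=\log2+o(A).
\end{equation}
Note also that $(1-o(1))\Lambda/(1+\eta)\le A\le\Lambda$.

\emph{Step 4: A contour integral.}
Let $\Gamma$ be the boundary of the rectangle $q/2\le\re w\le(1+p)/2$, $|\im w|\le Y+1$. With $\psi$ from \eqref{eq:psi}, put
\[
\mathcal K(w):=\frac{e^{Td\,\psi(\zeta)-A}}{Y\zeta\,\psi(\zeta)} .
\]
This function is analytic on and outside $\Gamma$, and $\zeta\mathcal K\to1$ at infinity. Therefore
\[
\Phi(\infty)=\frac1{2\pi i}\oint_\Gamma\Phi\,\mathcal K\,dw .
\]
The denominator of $\mathcal K$ has modulus $|\zeta^2+Y^2|^{1/2}$. Its reciprocal has integral at most $C$ along $\Gamma$, and also along any circle $|\zeta|=R$ with $Y\le R\le Y+2$.

For $\re\zeta>0$ we have $\psi(\zeta)-1/\zeta=Y^{-1}g(\zeta/Y)$, where $g(z)=z/(1+\sqrt{1+z^2})$. The function $g$ is H\"older continuous of order $1/2$ on bounded subsets of the closed right half-plane, and it is purely imaginary on $[-i,i]$. For $w\in\Gamma$, the point $\zeta/Y$ is within $2/Y$ of that segment. Since $\psi$ is even,
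\begin{equation}\label{eq:repsi}
Td\,\re\psi(\zeta)\le Td\,|\re(1/\zeta)|+CAY^{-1/2}\qquad(w\in\Gamma).
\end{equation}
On the horizontal edges $|\re(1/\zeta)|\le Y^{-2}$. By \eqref{eq:top} and \eqref{eq:repsi}, these edges contribute at most $Ce^{-(1-o(1))A}$.

On the right edge write $\Phi=\Phi_{\rm P}-D_+$. By \eqref{eq:small}, \eqref{eq:lines} and \eqref{eq:repsi}, the term $\Phi_{\rm P}$ contributes at most $Ce^{-(1-o(1))A}$. For the term $D_+$, deform the edge to the right into the circular arc centered at $\theta$ with the same endpoints. On this arc \eqref{eq:D} applies and $|\psi|\le\sqrt2/Y$. The contribution is thus at most $CN^{-\eta/4}e^{A}\le Ce^{-A}$, by \eqref{eq:small}. The left edge is treated in the same way with $\Phi=\Phi_{\rm N}+D_-$.

We conclude that $\beta_T\le Ce^{-(1-o(1))A}$. Since $1/(1+\eta)>1-\eta$, the theorem follows.
\end{proof}

\begin{remark}[Scope]
The estimator does not depend on $\eta$, and the values need not drift slowly. The proof of Lemma~\ref{lem:risk} for $\mathcal B=\mathcal A_T$ uses $N$ only through $|\mathcal X|\ge\kappa N$ and $\E|\mathcal A_T|\le N$. The theorem therefore also covers an infinite pool of transient agents whenever these two inequalities hold. By conditioning, it covers random schedules and values that are independent of the coin flips deciding activity.
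\end{remark}

\section{A Matching Lower Bound}

We construct two networks that look alike but have different persistent means. In this section $\eta\le1/10$, and $B_\vartheta$ is the $\mathrm{Binomial}(T,\vartheta)$ law.

\subsection{Indistinguishable Networks}

Let $\mu_{\rm P}$ and $\mu_{\rm N}$ be finite signed measures on the persistent and transient schedules, respectively. Let $\delta$ be the difference of the signed count laws that they induce. We call the pair an \emph{$(m,H,\tau)$-certificate} if $\mu_{\rm P}$ has total mass $m\ge0$, both measures have total variation norm at most $H$, where $H\ge1$, and
\begin{equation}\label{eq:dom}
|\delta_k|\le\tau\int B_\vartheta(k)\,\varpi(d\vartheta)\qquad(0\le k\le T)
\end{equation}
for some probability measure $\varpi$ on $[0,1]$.

\begin{lemma}[Certificates bound the error]\label{lem:cert}
If $N\ge2$ and an $(m,H,\tau)$-certificate exists, then
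\[
\cR(T)\ge c\,m/H-C\sqrt N\,\tau\,e^{CT\Delta^2}.
\]
\end{lemma}

\begin{proof}
For $\vartheta\in(q,p)$, the law $B_\vartheta$ is proportional to $B_p^\lambda B_q^{1-\lambda}$ for some $\lambda\in(0,1)$. By Jensen's inequality, this product has mass at least $e^{-\mathrm{KL}(B_q\|B_p)}\ge e^{-CT\Delta^2}$. Hence $B_\vartheta\le e^{CT\Delta^2}(B_p+B_q)$. Move the mass of $\varpi$ in $(q,p)$ in equal parts to $p$ and $q$. Call the result $\varpi'$, and let $\bar B:=\int B_\vartheta\,d\varpi'$. Then $|\delta_k|\le\tau'\bar B(k)$ with $\tau':=2\tau e^{CT\Delta^2}$.

Draw a fair sign $\sigma$ and put $\alpha:=\kappa/(4H)$. All values before round $T$ are zero. Let $\lceil N/2\rceil$ agents be persistent and always active, with value zero. Given $\sigma$, draw the other agents independently from three groups.
\begin{enumerate}
\item Persistent agents have a schedule drawn from the subprobability measure $\alpha|\mu_{\rm P}|/p$. Their final value is $\sigma$ times the sign of $\mu_{\rm P}$ at that schedule.
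\item Transient agents have a schedule drawn from $\alpha|\mu_{\rm N}|/q$. Their final value is $-\sigma$ times the sign of $\mu_{\rm N}$.
\item With the remaining probability, which is at least $1/2$, the agent has a constant schedule $\vartheta\sim\varpi'$ and belongs to the corresponding class. Its final value is an independent fair sign.
\end{enumerate}
Permute each schedule uniformly at random. Set $p_i(T)=p$ or $q$ according to the class.

Given its count, the activity pattern of an agent is uniform and carries no further information. The outcomes in which it is inactive in round $T$ have probabilities that do not depend on $\sigma$. The probability that it is active, has count $k$ and reports $y=\pm1$ has the form $g_k+\sigma y\alpha\delta_k/2$, and is at least $\kappa\bar B(k)/4$. The $\chi^2$-divergence between the two signs is thus at most $C\tau'^2$ per agent. By tensorization and Pinsker's inequality, the two laws of the full observation are within $C\sqrt N\tau'$ in total variation. Every estimator may be assumed to lie in $[-1,1]$, so $\E[\sigma\hat x]\le C\sqrt N\tau'$.

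Let $J$ be the number of randomly drawn agents that are persistent and active in round $T$. For one drawn agent, $\E[\sigma\chi_is_i(T)x_i(T)]=\alpha m$. Let $\bar m\ge0$ be the mean of $\sigma x_i(T)$ conditional on $\chi_is_i(T)=1$. Then
\[
\E[\sigma x_a^\star(T)]=\bar m\,\E\frac{J}{\lceil N/2\rceil+J}\ge\frac{\bar m\,\E J}{N}=\frac{\lfloor N/2\rfloor}{N}\alpha m\ge\frac{\alpha m}3 .
\]
The claim follows from $|\hat x-x_a^\star(T)|\ge\sigma(x_a^\star(T)-\hat x)$.
\end{proof}

Both certificates below start from one Laplace transform \cite[\S29.3]{as}. For $z_0,r>0$ and $\re u\ge0$,
\begin{equation}\label{eq:bessel}
e^{-z_0\sqrt{u^2+r^2}}=\int_{[z_0,\infty)}e^{-uz}\,\mu(dz),
\end{equation}
where $\mu$ is a unit atom at $z_0$ minus the density $z_0rJ_1\big(r\sqrt{z^2-z_0^2}\big)/\sqrt{z^2-z_0^2}$ on $z>z_0$. With $A=z_0r$, a change of variables and the Bessel bound $|J_1(y)|\le Cy^{-1/2}$ give
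\begin{equation}\label{eq:munorm}
\|\mu\|=1+A\int_0^\infty\frac{|J_1(y)|}{\sqrt{y^2+A^2}}\,dy\le1+C\sqrt A .
\end{equation}

\subsection{The Limit Set by the Population}

When the first term of $Y_*$ dominates, constant schedules are already least favorable.

\begin{proposition}[Constant schedules]\label{prop:one}
Assume \eqref{eq:regime} with $c_0$ small, and $Y_0\ge\ell/\eta$. There is a certificate supported on constant schedules with
\[
m\ge e^{-(1+8\eta)\Lambda}-4/N,\qquad H\le C(1+\sqrt\Lambda),\qquad\tau\le CN^{-1/2-\eta}.
\]
\end{proposition}

\begin{proof}
Parametrize the probabilities by $\vartheta(z):=\theta e^z/(1-\theta+\theta e^z)$, $z\in\mathbb R$. Put
\[
Y:=(1-3\eta)Y_0,\qquad z_0:=(1+\eta)d/v,\qquad r:=Tv/Y,\qquad\lambda:=\eta Tv/2 .
\]
Since $\vartheta'(0)=v$, we have $\vartheta(z_0)\ge p$ and $\vartheta(-z_0)\le q$ for small $\Delta$. Since $Y_*\le(1+\eta)Y_0$, we have $A:=z_0r\le(1+8\eta)\Lambda$.

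Take $\mu$ from \eqref{eq:bessel}, and let $\check\mu$ be its reflection about zero. Let $\mu_{\rm P}$ and $\mu_{\rm N}$ be the images of $e^{-\lambda z^2}\mu$ and $e^{-\lambda z^2}\check\mu$ under the map from $z$ to the constant schedule $\vartheta(z)$. The bound on $H$ follows from \eqref{eq:munorm}.

The Fourier transform satisfies $|\hat\mu|\le1$, and $\hat\mu(\xi)=e^{-z_0\sqrt{r^2-\xi^2}}\ge e^{-A}$ for $|\xi|\le r$. If $\xi$ is centered Gaussian with variance $2\lambda$, then
\[
m=\E\hat\mu(\xi)\ge e^{-A}-2\Pr(|\xi|>r)\ge e^{-A}-4e^{-r^2/(4\lambda)}\ge e^{-A}-4/N .
\]

It remains to verify \eqref{eq:dom}. The measure $\varsigma:=\mu-\check\mu$ has Fourier transform zero on $[-r,r]$. Moreover $\delta_k=\int h_k\,d\varsigma$, where $h_k(z):=e^{-\lambda z^2}B_{\vartheta(z)}(k)$ is analytic for $|\im z|<\pi$. Put $y:=1/Y=o(1)$ and $t:=ry=Tv/Y^2\ge\log N$. For real $z$ and $\vartheta=\vartheta(z)$,
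\[
|h_k(z\pm iy)|=B_\vartheta(k)\,e^{\lambda y^2-\lambda z^2}\,|1-\vartheta+\vartheta e^{iy}|^{-T}.
\]
We use $|1-\vartheta+\vartheta e^{iy}|^2\ge1-\vartheta(1-\vartheta)y^2$ and $\vartheta(1-\vartheta)\le v+|z|$. The logarithm of the factor multiplying $B_\vartheta(k)$ is then at most
\begin{equation}\label{eq:shift}
(1+2\eta)\frac t2+T|z|y^2-\lambda z^2\le(1+2\eta)\frac t2+\frac{T^2y^4}{4\lambda}\le(1+3\eta)\frac t2 .
\end{equation}

The function $1/(2\cosh y\xi)$ is convex and decreasing for $\xi\ge r$, because $t\ge1$. Extend it to $[0,r]$ by its tangent at $r$, and then evenly to $\mathbb R$. By P\'olya's criterion \cite[Ch.~XV]{feller}, the result is the Fourier transform of a positive measure $\gamma$ of mass at most $(1+t)e^{-t}$. The Fourier transform of $h_k(\cdot+iy)+h_k(\cdot-iy)$ is $2\cosh(y\xi)\hat h_k(\xi)$. Since $\hat\varsigma$ vanishes on $[-r,r]$, Parseval's identity gives
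\[
\delta_k=\int\big[h_k(z+iy)+h_k(z-iy)\big]\,(\varsigma*\gamma)(dz).
\]
By \eqref{eq:shift}, condition \eqref{eq:dom} holds with $\varpi$ the normalized image of $|\varsigma*\gamma|$ and
\[
\tau=4\|\mu\|(1+t)e^{-(1-3\eta)t/2}.
\]
As $t=\log N/(1-3\eta)^2$ and $\|\mu\|\le C\sqrt{\log N}$, this is at most $CN^{-1/2-\eta}$.
\end{proof}

\subsection{The Limit Set by Time Variation}

We now start from a function with a cut of half-length close to $Y_*$. Rational approximation shortens the cut by almost $\ell/(2\pi)$ at each end. What remains is hidden by sampling noise.

\begin{proposition}[Time-varying schedules]\label{prop:two}
Assume \eqref{eq:regime} with $c_0$ small, $Y_0<\ell/\eta$ and $T\Delta\ge1$. There is a certificate with
\[
m\ge e^{-\Lambda/(1-\eta)}-N^{-1/2},\qquad H\le C(1+\sqrt\Lambda)e^{CT\Delta^2},\qquad\tau\le N^{-1/2-\eta/8}.
\]
\end{proposition}

\begin{proof}
The hypotheses give $T\le C\ell^2\log N$ and $\ell\le\log T$. In particular, $T$ and $\ell$ are $N^{o(1)}$. Put
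\[
Y_1:=(1-\eta)Y_0,\qquad Y_2:=\frac{(1-\eta)\ell}{2\pi},\qquad Y:=Y_1+Y_2\le C\ell,\qquad A:=\frac{Td}{Y}=\frac{\Lambda}{1-\eta}.
\]
Let $\Psi(w):=e^{-Td\,\psi(\zeta)}$, with $\psi$ from \eqref{eq:psi}. Then $|\Psi|\le1$ and $\Psi(\infty)=e^{-A}$.

\emph{Step 1: Coefficient norms.}
The map $X=(w-1)/(w-p)$ takes the half-plane $\re w>(1+p)/2$ onto the unit disk. For a function $g=\sum_{j\ge0}g_jX^j$ on this half-plane, put $\|g\|_{\rm P}:=\sum_j|g_j|$. This norm is submultiplicative. Define $\|\cdot\|_{\rm N}$ in the same way on $\re w<q/2$, using $w/(w-q)$. The substitution $w\mapsto1-w$, $(p,q)\mapsto(1-q,1-p)$ exchanges the two norms and preserves $\Psi$. We therefore state the estimates for $\|\cdot\|_{\rm P}$ only.

Suppose $\varrho:=(1+p)/2-\re\xi>0$. Expanding $1/(w-\xi)=(1-X)/\big((1-\xi)-(p-\xi)X\big)$ gives
\begin{equation}\label{eq:cauchy}
\Big\|\frac1{w-\xi}\Big\|_{\rm P}=\frac1{|1-\xi|}\Big(1+\frac{1-p}{|1-\xi|-|p-\xi|}\Big)\le\frac2\varrho ,
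\end{equation}
where we used $|1-\xi|^2-|p-\xi|^2=2(1-p)\varrho$.

Next, $u:=1/\zeta=(1-X)/(1-\theta-dX)$ vanishes at $X=1$, and all its nonconstant coefficients are negative. Hence $\|u\|_{\rm P}=2/(1-\theta)$. For $z\ge0$, the coefficients of $e^{-zu}$ are nonnegative and sum to one. Applying \eqref{eq:bessel} with $z_0=Td$ and $r=1/Y$ gives $\|\Psi e^{Tdu}\|_{\rm P}\le\|\mu\|$. Also
\[
\Big(\frac{\zeta}{w-p}\Big)^T=(1-du)^{-T}=e^{Tdu}\exp\Big(T\sum_{j\ge2}\frac{(du)^j}{j}\Big).
\]
Together with \eqref{eq:munorm}, this yields
\begin{equation}\label{eq:norms}
\Big\|\Psi\Big(\frac{\zeta}{w-p}\Big)^T\Big\|_{\rm P}\le C(1+\sqrt A)e^{CT\Delta^2},\qquad
\Big\|\Big(\frac{\zeta}{w-p}\Big)^T\Big\|_{\rm P}\le e^{CT\Delta}.
\end{equation}

\emph{Step 2: Shortening the cut.}
Let $\rho:=\eta\kappa/20$. Let $S$ be the strip $q/2+\rho<\re w<(1+p)/2-\rho$, whose width $h$ satisfies $2h\ge1-\eta/4$. Choose the poles
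\[
Z:=\{\theta\}\ \text{ if }Y_0<4/\eta,\qquad
Z:=\{\tfrac12+ij:\ j\in\mathbb Z,\ |j|\le Y_1\}\ \text{ otherwise}.
\]
Let $\Gamma$ be the boundary of the rectangle $q/2+2\rho\le\re w\le(1+p)/2-2\rho$, $|\im w|\le Y+1$. It encloses $Z$ and the cut of $\Psi$, and its distance from $Z$ is at least $\rho$.

For $z\in Z$, let $\varphi_z$ map $S$ conformally onto the unit disk with $\varphi_z(z)=0$. Write $\alpha_w$ for $\pi/h$ times the distance from $w$ to the left edge of $S$. The explicit form of this map gives
\begin{equation}\label{eq:blaschke}
1-|\varphi_z(w)|^2=\frac{2\sin\alpha_z\sin\alpha_w}{\cosh(\pi\im(w-z)/h)-\cos(\alpha_z+\alpha_w)} .
\end{equation}
Put $\varphi:=\prod_{z\in Z}\varphi_z$ and $M:=\lceil T\Delta^{\eta/4}\rceil\le T$. Every $\omega\in\Gamma$ is within vertical distance $Y_2+C$ of a point of $Z$. Since $e^{-\pi Y_2/h}\ge\Delta^{1-3\eta/4}$, equation \eqref{eq:blaschke} gives
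\begin{equation}\label{eq:phismall}
|\varphi(\omega)|^M\le\exp(-cT\Delta^{1-\eta/2})\qquad(\omega\in\Gamma).
\end{equation}

For $\omega\in\Gamma$ and $w\notin\overline S$, define
\[
I_\omega(w):=\frac1{2\pi i}\int_{\partial S}\frac{\varphi(\omega)^M(\omega+1)}{\varphi(\xi)^M(\xi+1)}\,\frac{d\xi}{(\xi-\omega)(w-\xi)} ,
\]
with the positive orientation. On $\partial S$ we have $|\varphi|=1$, and the functions $1/(\xi+1)$ and $1/(\xi-\omega)$ have $L^2$ norms at most $C$. By \eqref{eq:cauchy}, $\|I_\omega\|_{\rm P}\le CY|\varphi(\omega)|^M$. By the residue theorem,
\[
I_\omega(w)=\frac1{w-\omega}-R_\omega(w),
\]
where $-R_\omega$ is the same integral taken over the circles $|\xi-z|=\rho/2$, $z\in Z$. The function $R_\omega$ is rational and vanishes at infinity. Its poles lie in $Z$ and have order at most $M$.

Outside $\Gamma$, Cauchy's formula reads $\Psi(w)=e^{-A}+\frac1{2\pi i}\oint_\Gamma\frac{\Psi(\omega)}{w-\omega}d\omega$. Define the rational function
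\[
\widetilde\Psi(w):=e^{-A}+\frac1{2\pi i}\oint_\Gamma\Psi(\omega)R_\omega(w)\,d\omega .
\]
By \eqref{eq:phismall}, $\|\Psi-\widetilde\Psi\|_{\rm P}\le CY^2\exp(-cT\Delta^{1-\eta/2})$. Since $T\Delta\ge1$, this remains at most one after multiplication by $e^{CT\Delta}$. With $G:=\zeta^T\widetilde\Psi$, the bounds \eqref{eq:norms} and their mirror images give
\begin{equation}\label{eq:Gnorm}
\|G/(w-p)^T\|_{\rm P},\ \ \|G/(w-q)^T\|_{\rm N}\ \le\ C(1+\sqrt A)e^{CT\Delta^2}.
\end{equation}
Let $\mathcal C$ be the union of the circles $|w-z|=\rho$, $z\in Z$. Each factor of $\varphi$ has modulus at least $c$ on the circles defining $R_\omega$. Also $M|Z|\le C\ell T\Delta^{\eta/4}\le C\ell^3\Delta^{\eta/4}\log N=o(\log N)$. Therefore
\begin{equation}\label{eq:size}
|\widetilde\Psi|\le C\ell^3C^{M|Z|}=N^{o(1)}\qquad\text{on }\mathcal C .
\end{equation}

\emph{Step 3: The certificate.}
Let $a_j$ and $b_j$ be the coefficients of the two expansions in \eqref{eq:Gnorm}, and retain those with $j\le T$. Let $\mu_{\rm P}$ put mass $a_j$ on a schedule with count law $P_j$, and let $\mu_{\rm N}$ put mass $b_j$ on a schedule with count law $Q_j$. Taking real parts, if necessary, preserves all the bounds below. The bound on $H$ is \eqref{eq:Gnorm}. The polynomials $F_{\rm P}$ and $F_{\rm N}$ in \eqref{eq:FPFN} are the Taylor polynomials of $G$ of order $T$ at $w=1$ and $w=0$, because the discarded terms vanish to order $T+1$ there.

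If $Z=\{\theta\}$, then $G$ is a polynomial of degree at most $T$, since $M\le T$. Thus $F_{\rm P}=F_{\rm N}=G$, so $\tau=0$ and $m=e^{-A}$.

Otherwise, outside $\mathcal C$ write
\[
G(w)=F(w)+\frac1{2\pi i}\oint_{\mathcal C}\frac{G(\xi)}{w-\xi}\,d\xi ,
\]
where $F$ is a polynomial of degree $T$ with leading coefficient $e^{-A}$. The Taylor polynomial of $1/(w-\xi)$ at $w_0$ is $\big[1-\big(\frac{w-w_0}{\xi-w_0}\big)^{T+1}\big]/(w-\xi)$. Use this at $w_0=1$ and $w_0=0$, together with the identity $\frac w\xi-\frac{w-1}{\xi-1}=\frac{\xi-w}{\xi(\xi-1)}$. The leading coefficient of $F_{\rm P}$ and the expansion of $F_{\rm P}-F_{\rm N}$ give
\begin{equation}\label{eq:residues}
m=e^{-A}-\frac1{2\pi i}\oint_{\mathcal C}\frac{G(\xi)\,d\xi}{(\xi-1)^{T+1}},\qquad
\delta_k=-\frac1{2\pi i}\oint_{\mathcal C}\frac{G(\xi)\,d\xi}{\xi^{T-k+1}(\xi-1)^{k+1}} .
\end{equation}
For $\xi\in\mathcal C$, put $\mathsf m:=\min\{|\xi|,|\xi-1|\}$. Since $|\re\xi-1/2|\le\rho$ and $Y_0\ge4/\eta$,
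\[
\mathsf m^2-|\xi-\theta|^2\ge v-2\rho\ge(1-\eta/4)v,\qquad
\tfrac14\le\mathsf m\le Y_1+2\le(1-\eta/2)Y_0 .
\]
Consequently
\[
\Big(\frac{|\xi-\theta|}{\mathsf m}\Big)^T\le\exp\Big(-\frac{(1-\eta/4)Tv}{2(1-\eta/2)^2Y_0^2}\Big)\le N^{-1/2-\eta/4}.
\]
By \eqref{eq:size}, every integral in \eqref{eq:residues} is at most $N^{-1/2-\eta/4+o(1)}$ in modulus. Take $\varpi$ uniform on $[0,1]$, so that $\int B_\vartheta(k)\,d\varpi=1/(T+1)$. Since $T=N^{o(1)}$, condition \eqref{eq:dom} holds with $\tau=N^{-1/2-\eta/8}$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\kappa$ and $\eta\in(0,1)$ there are $c_0,c>0$ such that, under \eqref{eq:regime},
\[
\cR(T)\ge c\,e^{-(1+\eta)\Lambda}.
\]
\end{theorem}

\begin{proof}
If $T<1/\Delta$, replace $T$ by $\lceil1/\Delta\rceil$. This does not increase $\cR$, preserves \eqref{eq:regime}, and leaves $\Lambda\le1$. We may therefore assume $T\Delta\ge1$. For $\eta\le1/10$, one of Propositions~\ref{prop:one} and~\ref{prop:two} applies. By \eqref{eq:small}, its certificate has $m/H\ge ce^{-(1+10\eta)\Lambda}=N^{-o(1)}$. The term subtracted in Lemma~\ref{lem:cert} is at most $N^{-\eta/8+o(1)}$, so it is at most half of the first term when $c_0$ is small. Replacing $\eta$ by $\eta/10$ completes the proof.
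\end{proof}

\section{Waiting Times and the Role of Voting}

\subsection{How Long the Server Must Wait}

Let $T_\epsilon$ be the least $T$ with $\cR(T)\le\epsilon$. Put $L:=\log(1/\epsilon)$ and
\[
T_1:=\frac{vL^2}{\Delta^2\log N},\qquad T_2:=\frac{L\log(1/\Delta)}{\pi\Delta}.
\]

\begin{corollary}[Sharp waiting time]\label{cor:time}
Fix $\kappa$. If $\Delta\to0$, $\epsilon\to0$ and $L/\log N\to0$, at any relative rates, then
\[
T_\epsilon=(1+o(1))\big(\sqrt{T_1}+\sqrt{T_1+T_2}\,\big)^2 .
\]
Moreover, $c(T_1+T_2)\le T_\epsilon\le C(T_1+T_2)$ whenever $\Delta$, $\epsilon$ and $L/\log N$ are below a constant that depends only on $\kappa$.
\end{corollary}

\begin{proof}
The equation $\Lambda=L$ reads $T=2\sqrt{T_1T}+T_2$, and its solution is the displayed square. At this solution, $T\Delta^2/\log N\le C(L/\log N)^2+C\Delta\ell L/\log N$, so \eqref{eq:regime} holds. Multiplying $T$ by $\lambda>0$ multiplies $\Lambda$ by a factor between $\sqrt\lambda$ and $\lambda$. Both claims now follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} and the monotonicity of $\cR$.
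\end{proof}

\begin{remark}[Comparison with identification]
Exact recovery of $\mathcal X$ with probability $1/2$ needs $T\ge c\Delta^{-2}\log N$ for large $N$. To see this, apply Fano's inequality to the location of one agent of rate $p$ among $\lfloor N/2\rfloor$ agents that otherwise have rate $q$. The recovery time thus grows with $N$, whereas the expression for $T_\epsilon$ decreases. For fixed $\epsilon$, as $\Delta\to0$ and $N\to\infty$, we have $T_\epsilon\Delta^2\to0$, and hence $\mathrm{TV}(B_p,B_q)\to0$ at $T=T_\epsilon$. The server then knows the mean to accuracy $\epsilon$, although it cannot classify an agent of rate $p$ or $q$ better than by a coin toss.
\end{remark}

\begin{remark}[The price of time variation]
Suppose that all probabilities are constant in time. There is a polynomial of degree $O(L/\Delta)$ within $\epsilon$ of the step function on $[0,q]\cup[p,1]$ \cite{ey,dgjsv}. Its Bernstein coefficients are weights with bias at most $\epsilon$, so $O(L/\Delta)$ rounds suffice as $N\to\infty$. Corollary~\ref{cor:time} shows that time variation makes an additional factor $\log(1/\Delta)$ necessary, and that this factor is enough. The cost affects the leading order only in very large networks, those with $\log N\gtrsim L/(\Delta\ell)$. In smaller networks the waiting time is asymptotic to $4T_1$, and the hard instances have constant schedules.
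\end{remark}

\subsection{The Full Persistent Mean}

The same exponent governs $x^\star$, which includes the persistent agents that are currently silent.

\begin{corollary}[Tracking under bounded drift]\label{cor:full}
For every $\kappa$ and $\eta\in(0,1)$ there are $c_0,c,C>0$ such that the following holds under Assumption~\ref{ass} and \eqref{eq:regime}. If $|x_i(t+1)-x_i(t)|\le\nu$ for all $i\in\mathcal X$ and all $t$, an estimator that does not know $\nu$ achieves
\[
\E|\hat x-x^\star(T)|\le Ce^{-(1-\eta)\Lambda}+C\nu .
\]
Every estimator has worst-case error at least $ce^{-(1+\eta)\Lambda}$, even if all values are constant in time.
\end{corollary}

\begin{proof}
Let $h:=\lceil\Lambda/\kappa\rceil$. Form the counts from the first $T':=T-h+1\ge(1-C\Delta)T$ rounds, and use the weights for horizon $T'$. Let $\mathcal B$ be the set of agents seen in the last $h$ rounds, and let $y_i$ be the latest report of $i\in\mathcal B$. These are independent of the counts. By Lemma~\ref{lem:risk} and the bound on $\beta_{T'}$, the weighted average has expected distance at most $Ce^{-(1-\eta)\Lambda}$ from the average of $y_i$ over $\mathcal B\cap\mathcal X$. Set $y_i:=x_i(T)$ for $i\in\mathcal X\setminus\mathcal B$. Extending the average to all of $\mathcal X$ changes it by at most $2|\mathcal X\setminus\mathcal B|/|\mathcal X|$, whose expectation is at most $2(1-p)^h\le2e^{-\Lambda}$. Finally, $\E|y_i-x_i(T)|\le\nu/p$ for $i\in\mathcal X$.

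For the lower bound, use a certificate for $T+1$ rounds in the proof of Lemma~\ref{lem:cert}. Omit the separate last round and the divisions by $p$ and $q$. Hold each value constant and reveal it to the server. The $\chi^2$ bound is unchanged, and $\E[\sigma x^\star]\ge\alpha m/3$. The proof of Theorem~\ref{thm:lower} then applies.
\end{proof}

\subsection{History-Dependent Participation}

Suppose now that $p_i(t)$ may depend on the activity of all agents before round $t$, subject to \eqref{eq:classes}. Given the past, the agents act independently. Each activity stream is then a one-sided version of a Santha--Vazirani source \cite{sv}. Let $\cR_{\rm h}(T)$ be the minimax error for $x_a^\star(T)$ in this model, and put
\[
\Omega_T:=\sum_k\min\{B_p(k),B_q(k)\}.
\]

\begin{theorem}[Optimality of voting]\label{thm:reactive}
For all $N\ge2$, $T\ge1$ and $\kappa\le q<p\le1-\kappa$,
\[
c\,\Omega_T\le\cR_{\rm h}(T)\le C\,\Omega_T ,
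\]
where $c,C$ depend only on $\kappa$. The upper bound is attained by averaging over the active agents with $K_i\ge k^\star$, where $k^\star:=\min\{k:B_p(k)\ge B_q(k)\}$.
\end{theorem}

\begin{proof}
The count of a persistent agent stochastically dominates $B_p$, and the count of a transient agent is dominated by $B_q$. Each agent is therefore misclassified with probability at most $\Omega_T$. Let $W$ be the number of misclassified agents, and let $n_a:=|\mathcal X\cap\mathcal A_T|$. By \eqref{eq:ratio}, the error is at most $16W/(1+n_a)$. This bound also holds when $n_a=0$. Given the earlier rounds, $n_a$ dominates $\mathrm{Binomial}(|\mathcal X|,p)$, so the conditional mean of $1/(1+n_a)$ is at most $1/(\kappa^2N)$. Since $\E W\le N\Omega_T$, the upper bound follows.

For the lower bound, let $U$ and $V$ be the product laws on $\{0,1\}^T$ with parameters $p$ and $q$. The density of $(U-V)_+$ with respect to $U$ is nondecreasing in every coordinate. After normalization, this measure therefore gives conditional activity probability at least $p$ after every history of positive probability. It is thus an admissible law for a persistent agent. Likewise, normalized $(V-U)_+$ is admissible for a transient agent. All four laws are exchangeable, and
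\[
U-(U-V)_+=V-(V-U)_+=\min\{U,V\}.
\]
The proof of Lemma~\ref{lem:cert} applies with these laws in place of permuted schedules. It has $m=\Omega_T$, $H=2$ and $\tau=0$, which gives the lower bound.
\end{proof}

\begin{remark}[Interpretation]
The Bretagnolle--Huber and Hoeffding inequalities give $\frac12e^{-CT\Delta^2}\le\Omega_T\le2e^{-T\Delta^2/2}$. With history-dependent participation, the waiting time for small $\epsilon$ is therefore of order $L/\Delta^2$, however large the network is. A window vote of the kind used in \cite{source} is then optimal up to constants. Thus arbitrary schedules fixed in advance cost only a logarithmic factor in a large network, while reaction to past activity removes the whole square-root gain.
\end{remark}

\section{Conclusion}

A server can track the persistent mean of an open network long before it can identify the persistent agents. For bounded values, a constant persistent fraction and a small known activity gap away from $0$ and $1$, we determined the minimax error exponent throughout the period $T=o(\Delta^{-2}\log N)$, allowing arbitrary schedules fixed in advance. The server's resolution is the sum of a population term $\sqrt{vT/\log N}$ and a time-variation term $\log(1/\Delta)/(2\pi)$, and signed weights attain it. When participation reacts to history, voting is optimal up to constants. Our results give the exponent but not the prefactor. The exact exponent for $T$ of order $\Delta^{-2}\log N$, and the case of unknown $p$ and $q$, remain open.

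\end{document}
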